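# Optimal Confidence Sets for Gaussian VARMA Models under Exogenous Replacement Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian VARMA process is observed at $T$ dates, some of which carry outliers in place of the clean values. The dates and values of the outliers are independent of the clean process and otherwise arbitrary. We first show that consistent estimation is impossible at every fixed contamination rate, because nearby models can produce exactly the same observed law. We then determine how small a confidence set can be when it must remain valid up to a contamination rate $\bar\alpha$ and the actual rate $\alpha$ is unknown. As $\alpha+1/T\to0$, the optimal diameter is
$$(\alpha+1/T)^{\rho_*^2/2+o(1)},$$
where $\rho_*$ is the smallest maximal correlation across a cut of the time axis. This holds at interior points of a compact, identified model at which the autocovariance is aperiodic, provided that either $\bar\alpha$ is below a model-dependent threshold or the determinant of the innovation covariance is known. Some such proviso is necessary. For an uncontaminated AR(1) series with coefficient $\phi\ne0$, the optimal diameter is $T^{-\phi^2/2+o(1)}$.

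## 1 Introduction

When a time series contains outliers, the parameters of interest are those of the clean process, and the analyst rarely knows which observations are affected or how many. Two questions follow. Can the clean parameters be estimated consistently without a model for the outliers? How precise can a confidence statement be if it must allow for contamination that may or may not be present?

Yang and Sandberg (2026) pose the first question for VARMA models. They show that an outlier distorts later residuals even after it has been deleted, and they correct this by deleting the residual patch as well. Their theory takes as given a retained set that is asymptotically free of outliers, and the sufficient conditions they supply make the contamination rate vanish. They leave inference for future work.

We answer both questions for Gaussian VARMA models with replacement outliers at unknown dates. The outliers are assumed only to be exogenous, that is, independent of the clean process. The answer to the first question is negative. However small a fixed contamination rate is allowed, two different parameter values can generate the same law for the whole observed series.

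The answer to the second question depends on the dynamics. Suppose that a confidence set must cover the clean parameter whenever at most a fraction $\bar\alpha$ of the sample is replaced, and that the actual fraction is $\alpha$. We show that the optimal diameter is $(\alpha+1/T)^{\rho_*^2/2+o(1)}$, and that one procedure attains it without knowing $\alpha$ or $\rho_*$. For a VAR(1), $\rho_*^2$ is the $R^2$ of the most predictable linear combination of the series. The lower bound holds at every interior point of a compact, identified model. The upper bound also needs aperiodic autocovariances, together with either a small $\bar\alpha$ or a known determinant of the innovation covariance.

Residual propagation is what makes a polynomial rate possible. An exogenous outlier cannot be fitted to its clean neighbours, so every patch of outliers leaves an inflated residual at its edge. A sample without such residuals cannot contain many patches. The harder part of the argument shows that nothing more can be learned: as long as these residuals stay within the range of the clean ones, the remaining traces of the patches can be cancelled.

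Replacement outliers in time series were studied by Martin and Yohai (1986), following Fox (1972). Muler, Peña and Yohai (2009) construct ARMA estimators that limit propagation, and Ruwanpathirana and Tyagi (2026) study estimation of a VAR(1) under adversarial corruption. These papers do not address optimal confidence sets with an unknown contamination rate.

The closest work is that of Luo and Gao (2024), who introduced that problem for independent data. For a Gaussian mean with known variance, they show that the optimal length is of order $(\log T)^{-1/2}+(\log(1/\alpha))^{-1/2}$. Later work treats regression (Xie, Gao and Lafferty, 2025), Efron's two-groups model (Wang, Chai and Gao, 2026), high dimensions (Diakonikolas et al., 2026) and missing data (Ma et al., 2026). We know of no corresponding result for serially dependent data.

We take from Luo and Gao the formulation, the reduction to testing, and the use of tail counts to exclude contaminated alternatives. Our test resembles higher criticism (Donoho and Jin, 2004), and the calculation for extreme residuals parallels the detection of sparse variance inflation (Cai, Jeng and Jin, 2011). The lower bound repeatedly uses the two-point identity for Huber's (1964) model, as in Chen, Gao and Ren (2018). The new elements are the quantity $\rho_*$, the cancellation of patch boundaries, and the matching upper bound.

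Section 2 introduces the model and defines $\rho_*$. Section 3 states the main results. Section 4 discusses the assumptions and evaluates the exponent. Section 5 concludes. Proofs are in the Appendix.

## 2 Contamination and Its Seams

Let $\{x_t\}_{t\in\mathbb Z}$ be the stationary $d$-dimensional process
$$x_t=\sum_{j=1}^p\Phi_jx_{t-j}+\varepsilon_t+\sum_{j=1}^q\Theta_j\varepsilon_{t-j},\qquad \varepsilon_t\ \text{i.i.d. }N(0,\Sigma).$$
The matrices $\Phi_j,\Theta_j,\Sigma$ depend on a Euclidean parameter $\varphi\in\mathcal V$. Write $P_\varphi$ for the law of the process and $\Gamma_\varphi(j)$ for its autocovariances.

**Assumption 1 (Regular model).** The set $\mathcal V$ is compact and the matrices are Lipschitz in $\varphi$. Every model in $\mathcal V$ is causal and invertible, with $\Sigma$ positive definite. There are $j_0$ and $C$ such that
$$\|\varphi-\psi\|\le C\max_{0\le j\le j_0}\|\Gamma_\varphi(j)-\Gamma_\psi(j)\|\qquad\text{for all }\varphi,\psi\in\mathcal V.$$

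We observe
$$y_t=(1-\delta_t)x_t+\delta_t\xi_t,\qquad \delta_t\in\{0,1\},\quad t=1,\dots,T.$$
A *scheme* $K$ is a law for the sequence $(\delta_t,\xi_t)$, which is drawn independently of $x$. The outliers may have any size and any dependence among themselves. We write $KP_\varphi$ for the law of $y$. Mixtures and compositions of schemes are again schemes.

The *rate* of a stationary scheme is $\Pr(\delta_0=1)$. The class $\mathcal K_T(\alpha)$ consists of all schemes, stationary or not, with $\sum_{t\le T}\delta_t\le\alpha T$ almost surely.

A *seam* is a transition between clean and replaced dates. To measure how visible a seam must be, let $\mathcal H_D$ be the closed linear span of the coordinates of $x_t$, $t\in D$. Let $\rho(D)$ be the largest correlation between an element of $\mathcal H_D$ and an element of $\mathcal H_{D^c}$.

**Definition 1 (Cut correlation).** A *cut* is a set $A\subset\mathbb Z$ that differs from a left or right half-line in finitely many dates. The cut correlation of $P_\varphi$ is
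$$\rho_*(\varphi)=\inf\{\rho(A):A\text{ is a cut}\}.$$

For a half-line, $\rho(A)$ is the first canonical correlation between past and future (Helson and Szegő, 1960; Jewell and Bloomfield, 1983). Section 4 shows that $\rho_*$ can be strictly smaller.

A *filter* is a finitely supported sequence $a=(a_j)$ in $\mathbb R^d$. Put $a[y]_t=\sum_ja_j^\top y_{t+j}$ and $v_\varphi(a)=\operatorname{Var}_\varphi a[x]_0$, and let $a_D$ be $a$ set to zero outside $D$. Minimising over the coefficients outside $D$ gives
$$\sup_{a\neq0}\frac{v_\varphi(a_D)}{v_\varphi(a)}=\frac1{1-\rho(D)^2},\qquad\emptyset\ne D\ne\mathbb Z.\tag{2.1}$$

If $D$ is the set of clean dates then, given the outliers, $a[y]_0$ has variance $v_\varphi(a_D)$. Thus (2.1) is the largest variance inflation that a filter can show at a seam. In an AR(1), for example, the first residual after a patch has variance $\Sigma/(1-\phi^2)$ rather than $\Sigma$.

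## 3 Identification and Inference under Exogenous Contamination

Fix a tolerated rate $\bar\alpha\in(0,1)$ and a level $\beta\in(0,1/3)$. A confidence set $\widehat C$ is *honest* if
$$KP_\varphi(\varphi\in\widehat C)\ge1-\beta\qquad\text{for all }\varphi\in\mathcal V,\ K\in\mathcal K_T(\bar\alpha).$$

The following heuristic explains the exponent. The largest of $N$ residuals at seams is about $\{2\log N/(1-\rho_*^2)\}^{1/2}$ standard deviations, whereas the largest of $T$ clean residuals is about $(2\log T)^{1/2}$. A series that looks clean can therefore hide about $T^{1-\rho_*^2}$ seams. Its clean stretches may then be as short as $T^{\rho_*^2}$, and one such stretch determines the parameter only to within $T^{-\rho_*^2/2}$.

### 3.1 Observational equivalence

**Theorem 1 (Observational equivalence).** Suppose that Assumption 1 holds. Let $\varphi_0\in\mathcal V$ and $\gamma>\rho_*(\varphi_0)^2/2$. There are $c,u_0>0$ with the following property. If $0<u<u_0$ and $\varphi\in\mathcal V$ satisfies $\|\varphi-\varphi_0\|\le u^\gamma$, then there are stationary ergodic schemes $K_0$ and $K_1$, of rates at most $u$ and $u^c$ respectively, such that
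$$K_0P_{\varphi_0}=K_1P_\varphi\qquad\text{on }(\mathbb R^d)^{\mathbb Z}.$$

Taking $u$ small settles the question of consistency.

**Corollary 1 (No consistency at a fixed rate).** Suppose that Assumption 1 holds and that $\mathcal V$ has a non-isolated point. For every $\alpha>0$, no estimator is consistent for all $\varphi\in\mathcal V$ under all stationary ergodic schemes of rate at most $\alpha$.

The schemes in Theorem 1 use patches of unbounded length. The corollary makes no claim about narrower classes, such as independently drawn outlier dates.

### 3.2 An adaptive confidence set

Put $\alpha'=\sqrt{\bar\alpha}$ and $\omega=(1-\alpha')/3$. For $n\in\{2,4,8,\dots\}$, let $\ell=\lceil\log n\rceil$, and call a stretch of $n+\ell$ consecutive observations a *segment*. Let $\mathcal A_n$ consist of the nonzero filters supported on $\{0,\dots,\ell-1\}$ whose entries are integers of absolute value at most $\ell$. Write
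$$\pi_\psi(a,z)=\Pr\{|N(0,v_\psi(a))|>z\}.$$

**Definition 2 (Typical segment).** A segment $y_1,\dots,y_{n+\ell}$ is *$\psi$-typical* if
$$\Big|\#\{t\in I:|a[y]_t|>z\}-|I|\pi_\psi(a,z)\Big|\le(\log n)^5\Big(1+\sqrt{|I|\pi_\psi(a,z)}\Big)$$
for all $a\in\mathcal A_n$, all $z\in\{1,\dots,n\}$ and all intervals $I\subset\{1,\dots,n\}$.

Let $\mathcal N_n\subset\mathcal V$ be a $1/n$-net of polynomial size, and put $\beta_n=\beta\omega/(n|\mathcal N_n|)$. Call $\varphi$ *compatible* with $(n,\psi)$ if some scheme that replaces at most a fraction $\alpha'$ of a segment from $P_\varphi$ makes it $\psi$-typical with probability greater than $\beta_n$. Let $R_n(\psi)$ be the supremum of $\|\varphi-\psi\|$ over compatible $\varphi$, or zero if there is none. This radius does not depend on the data.

For each $n$ with $n+\ell\le\omega T$, divide the sample into $\lfloor T/(n+\ell)\rfloor$ disjoint segments. For $\psi\in\mathcal N_n$, call $(n,\psi)$ *certified* if at least a fraction $1-\omega$ of these segments are $\psi$-typical. Define
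$$\widehat C_T=\{\varphi\in\mathcal V:\|\varphi-\psi\|\le R_n(\psi)\text{ for every certified }(n,\psi)\}.$$

The bound on its diameter uses two further conditions.

**Assumption 2 (Aperiodicity).** The lags $j\ge1$ with $\Gamma_{\varphi_0}(j)\ne0$ have greatest common divisor one.

**Assumption 3 (Tolerance or scale).** Either

(a) $\bar\alpha\le\alpha_0$, where $\alpha_0>0$ is a constant depending only on $\mathcal V$ and $\varphi_0$, specified in the proof of Lemma 7; or

(b) $\det\Sigma$ is constant on $\mathcal V$, in which case $\bar\alpha\in(0,1)$ is arbitrary.

**Theorem 2 (Coverage and diameter).** Under Assumption 1, $\widehat C_T$ is honest for every $T$. If Assumptions 2 and 3 also hold at $\varphi_0$, then for every $\gamma<\rho_*(\varphi_0)^2/2$,
$$\inf_{K\in\mathcal K_T(\alpha)}KP_{\varphi_0}\big\{\operatorname{diam}\widehat C_T\le(\alpha+1/T)^\gamma\big\}\longrightarrow1\qquad\text{as }\alpha+1/T\to0.$$

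### 3.3 The optimal diameter

Let $\mathcal D_T(\varphi_0,\alpha)$ be the infimum of all $R$ for which some honest set satisfies $KP_{\varphi_0}(\operatorname{diam}\widehat C>R)\le\beta$ for every $K\in\mathcal K_T(\alpha)$. The competing sets may be tailored to $\varphi_0$ and $\alpha$, whereas $\widehat C_T$ uses neither.

**Theorem 3 (Optimal diameter).** Let $\varphi_0$ be an interior point of $\mathcal V$, and suppose that Assumptions 1–3 hold. Then
$$\mathcal D_T(\varphi_0,\alpha)=(\alpha+1/T)^{\rho_*(\varphi_0)^2/2+o(1)}\qquad\text{as }\alpha+1/T\to0.$$
The lower bound does not require Assumptions 2 and 3. It also holds for honest confidence intervals for any single coordinate of $\varphi$.

No relation between $\alpha$ and $T$ is imposed, and $\alpha=0$ is included. Since $\rho_*<1$, no honest set attains the rate $T^{-1/2}$ on clean data. In particular, an interval of length $O_p(T^{-1/2})$ formed after outlier detection and patch removal cannot be honest.

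## 4 Verification of the Assumptions and Values of the Exponent

The last part of Assumption 1 holds for VAR($p$) models by the Yule–Walker equations. More generally, suppose that the spectral density $f_\varphi$ is continuously differentiable in $\varphi$ on a neighbourhood of $\mathcal V$, and that $\varphi\mapsto f_\varphi$ and its derivative are injective. Then the functions $(f_\varphi-f_\psi)/\|\varphi-\psi\|$ have a compact closure that omits zero. Finitely many Fourier coefficients therefore separate them from zero, which gives the assumption.

Assumption 2 excludes only white noise and purely seasonal processes.

**Proposition 1 (Values of the cut correlation).** Under Assumption 1:

1. $\rho_*<1$, and $\rho_*>0$ unless the process is white noise.
2. For a VAR(1), $\rho_*^2=1-\lambda_{\min}(\Gamma(0)^{-1}\Sigma)$.
3. For a scalar AR(1), $\rho_*=|\phi|$. For a scalar MA(1) with coefficient $\theta$, $\rho_*=|\theta|$.
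4. There is a scalar MA(4) for which $\rho_*$ is strictly below the first canonical correlation between past and future.

The quantity in part 2 is the maximal predictability of Box and Tiao (1977). For the bivariate VAR(1) simulated by Yang and Sandberg (2026) it is about $0.71$, so the exponent in Theorem 3 is about $0.36$.

Assumption 3 cannot simply be dropped.

**Proposition 2 (Spurious persistence).** Let $0<\phi<1$. A sample from the Gaussian AR(1) with coefficient $\phi$ and unit innovation variance has exactly the law of $N(0,(1+\phi)^{-2})$ white noise under some scheme. The replaced fraction converges in probability to a number no larger than $2\phi/(1-\phi)$. Consequently, if $\mathcal V$ contains both models and $\bar\alpha>2\phi/(1-\phi)$, no honest set has diameter tending to zero in probability on clean AR(1) data.

## 5 Conclusion

Exogeneity of the outliers does not restore consistency at a fixed contamination rate. Under Assumptions 1–3, it does permit confidence sets that shrink polynomially without knowledge of that rate. The optimal exponent is half the squared cut correlation. The residual propagation that harms subsample estimators is also the evidence that certifies a series as nearly clean.

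The results have limitations. They identify the exponent, but not constants or subpolynomial factors. The radius $R_n$ is defined by a supremum over schemes, and we give no efficient way to compute it. The proofs use Gaussian tails, and coverage uses exogeneity. The upper bound does not cover purely seasonal models or innovation outliers.

## Appendix A Proofs

Constants $c,C>0$ may change from line to line. They may depend on $\mathcal V$, $\varphi_0$ and quantities declared fixed, but not on $u$, $n$, $T$, $\varphi$ or the scheme. Intervals are intervals of integers.

By compactness, the spectral densities are uniformly bounded above and below, and they are Lipschitz in $\varphi$. Hence
$$c|a|^2\le v_\varphi(a)\le C|a|^2,\qquad|v_\varphi(a)-v_\psi(a)|\le C\|\varphi-\psi\|\,|a|^2.\tag{A.1}$$
The autocovariances decay geometrically, uniformly in $\varphi$, as do the coefficients in $x_t=\sum_{j\ge1}\Pi_jx_{t-j}+\varepsilon_t$. If $\Sigma_m$ is the error covariance of prediction from $m$ lags, then
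$$0\le\log\det\Sigma_m-\log\det\Sigma\le Ce^{-cm}.\tag{A.2}$$

The squared canonical correlations between $(x_t)_{t\le0}$ and $(x_t)_{t>g}$ sum to at most $Ce^{-cg}$. Pinsker's inequality then gives the following fact, which we call *mixing*: the joint law of $N$ stretches separated by gaps of length at least $g$ is within $CNe^{-cg}$, in total variation, of the product of their laws.

### Proof of Theorem 1

Write $Q=P_{\varphi_0}$ and $P=P_\varphi$. Expectations and norms are under $Q$, and $FQ$ denotes the measure with density $F$ with respect to $Q$.

**Lemma 1 (Density of a seam).** Let $A$ be a cut, let $B=A^c$, and let $r>1$ satisfy $r\rho(A)^2<1$. There is a law $\nu$ on $(\mathbb R^d)^B$ such that $Q_A\otimes\nu=FQ$ with $\|F\|_r<\infty$. Moreover,
$$\big\|F-E[F\mid x_{-m},\dots,x_m]\big\|_1\le Ce^{-cm}.\tag{A.3}$$
The law $Q_A\otimes Q_B$ also has a density with respect to $Q$ that satisfies (A.3).

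*Proof.* By the Yule–Walker recursion, the array $(\Gamma(s-t))_{s\in A,t\in B}$ has finite rank. So there are finitely many canonical pairs $U_i\in\mathcal H_A$, $V_i\in\mathcal H_B$ with nonzero correlation, and these correlations satisfy $\rho_i\le\rho(A)$. The remaining parts of $\mathcal H_A$ and $\mathcal H_B$ are independent of each other and of $Z=(U,V)$.

Obtain $\nu$ from $Q_B$ by changing the law of $V$ to $N(0,\sigma^2I)$, keeping the conditional law given $V$. Then $F=\chi(Z)$, where $\chi$ is a ratio of two centred Gaussian densities. Its $r$th moment is finite if, for every $i$,
$$r\begin{pmatrix}1&0\\0&\sigma^{-2}\end{pmatrix}-(r-1)\begin{pmatrix}1&\rho_i\\\rho_i&1\end{pmatrix}^{-1}$$
is positive definite. The upper left entry is $(1-r\rho_i^2)/(1-\rho_i^2)>0$, so this holds for small $\sigma$. The choice $\sigma=1$ gives $\nu=Q_B$.

It remains to prove (A.3) for any $\sigma>0$. Each $U_i$ is a finite linear combination of projections onto $\mathcal H_A$ of coordinates $x_t$, $t\in B$. Such a projection has coefficients $\Gamma_{AA}^{-1}\Gamma_{At}$. If a boundedly invertible matrix on $\ell^2$ decays geometrically away from its diagonal, so does its inverse (Jaffard, 1990). The coefficients of $U_i$ therefore decay geometrically, and likewise those of $V_i$.

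Hence $Z=\bar Z+Z'$, where $\bar Z=E[Z\mid x_{-m},\dots,x_m]$, the remainder $Z'$ is independent of $x_{-m},\dots,x_m$, and $E|Z'|\le Ce^{-cm}$. We use the Maurey–Pisier rotation argument. Let $Z''$ be an independent copy of $Z'$ and put $Z_s=\bar Z+Z'\cos s+Z''\sin s$. Then $Z_s$ has the law of $Z$ and is independent of $dZ_s/ds$, which has the law of $Z'$. The left side of (A.3) is thus at most
$$E|\chi(Z_0)-\chi(Z_{\pi/2})|\le\tfrac\pi2\,E|\nabla\chi(Z)|\;E|Z'|.$$
Finally, $E|\nabla\chi(Z)|<\infty$ because $|\nabla\chi(z)|\le C|z|\chi(z)$. ∎

**Scales.** Since $\rho_*<1$ by (2.1) and (A.1), we may assume $\gamma<1/2$. Fix a cut $A$ that extends to the left, and a number $r$, with $\rho(A)^2<1/r<2\gamma$. Fix $\epsilon>0$ with $9\epsilon<2\gamma-1/r$ and $2\epsilon<1-1/r$. Put
$$m=\lceil u^{-\epsilon}\rceil,\qquad\eta=1/m,\qquad\Lambda=u^{-1/r},\qquad h=\lceil\Lambda\rceil m^4,\qquad k=hm.$$
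For small $u$ we have $k\|\varphi-\varphi_0\|^2\le m^{-3}$ and $u\Lambda=o(\eta)$.

A quantity is *negligible* if it is $O(u^N)$ for every $N$. In particular, $e^{-cm}$ times any power of $1/u$ is negligible. For finite measures, write $\mu\lessapprox\mu'$ if $(\mu-\mu')^+$ has negligible mass, and $\mu\approx\mu'$ if this holds in both directions. These relations are transitive and are preserved by schemes, by taking marginals and by averaging.

**Lemma 2 (Inserting a local pattern).** Let $G\ge0$ be a function of $x_{-m},\dots,x_m$ with $\|G\|_r\le C$. There is a scheme $I$, replacing only dates in $(-2m^2,2m^2]$, such that $GQ\lessapprox4(EG)\,IQ$.

*Proof.* Let $s_1$ and $s_2$ be independent and uniform on $(-2m^2,-m^2]$ and $(m^2,2m^2]$. Let $E_1$ overwrite the dates $t\le s_1$, and $E_2$ the dates $t>s_2$, each with an independent path from $Q$.

By the last part of Lemma 1, $E_iQ\approx\bar F_iQ$, where $\bar F_i$ is an average of $m^2$ translates of a nonnegative function of $x_{-m},\dots,x_m$ with mean one. By Jensen's inequality, truncating this function at a large fixed level leaves its mean above $3/4$. Split the translates into $4m$ residue classes. Mixing and Hoeffding's inequality show that $Q(\bar F_i<1/2)$ is negligible. Hence $Q\lessapprox2E_iQ$, and so $Q\lessapprox4E_1E_2Q$.

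Let $M$ be the law obtained from $Q$ by overwriting $(s_1,s_2]$ with an independent path $\xi\sim Q$. It differs from $E_1E_2Q$ only in the dependence between the two outer parts, so mixing gives $M\approx E_1E_2Q$. Thus $(Q-4M)^+=wQ$ with $0\le w\le1$ and $Ew$ negligible.

We may assume $EG>0$. Let $I$ overwrite $(s_1,s_2]$ with $\xi\sim GQ/EG$. Then $(EG)IQ=GM$, and the mass of $(GQ-4GM)^+$ is
$$E[Gw]\le\|G\|_r(Ew)^{1-1/r},$$
which is negligible. ∎

**Lemma 3 (One block).** There are schemes $\tilde J$ and $K$ on $(-m,k]$ with $\tilde JP\approx KQ$ and the following properties.

1. $\tilde J$ replaces every date outside $(m,k-m]$, and its expected number of replacements in $[1,k]$ is at most $Ck/m$.
2. $K$ replaces no date outside $(m,k-m]$, and its expected number of replacements is at most $Cku/m^3$.

*Proof.* We first work on $\mathbb Z$ with one seam. Let $W$ be an interval of $h$ dates. The scheme $J_W$ draws $s$ uniformly from $W$, keeps $x$ on $A+s$, and fills the complement with a shifted draw from $\nu$. By Lemma 1,
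$$J_WQ\approx\frac1h\sum_{s\in W}F_sQ,$$
where $F_s$ is the translate of $F_0=E[F\mid x_{-m},\dots,x_m]$. Write $F_s=F_s^\flat+F_s^\sharp$ with $F_s^\flat=F_s1\{F_s\le\Lambda\}$. Then
$$\tau:=EF_0^\sharp\le C\Lambda^{1-r}=Cu\Lambda\le\eta/4.$$

The variables $F_s^\flat$ lie in $[0,\Lambda]$, with mean at most one and variance at most $\Lambda$. Split them into $4m$ residue classes, each with at least $c\Lambda m^3$ terms. By mixing and Bernstein's inequality, their average exceeds $1+\eta$ with negligible probability.

Apply Lemma 2 to $F_0^\sharp$, and let $\bar I$ be the average over $W$ of the translates of the resulting scheme. Then
$$J_WQ\lessapprox(1+\eta)Q+4\tau\bar IQ\le(1+2\eta)K_WQ,\qquad K_W=\frac{(1+\eta)\,\mathrm{Id}+4\tau\bar I}{1+\eta+4\tau}.$$
The scheme $K_W$ acts within distance $2m^2$ of $W$. Its expected number of replacements is at most $C\tau m^2\le Cku/m^3$.

Now use this construction twice. Let $(J_1,K_1)$ correspond to the cut $A^c$ and $W=(h,2h]$. Let $(J_2,K_2)$ correspond to $A$ and $W=(k-2h,k-h]$. For small $u$, the scheme $J_1$ replaces all dates up to $h/2$ and none after $3h$, while $K_1$ acts inside $(h/2,3h]$. The mirror statements hold for $J_2$ and $K_2$. Schemes that act on disjoint sets of dates commute. With $J=J_1J_2$ and $K=K_1K_2$, we obtain
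$$JQ\lessapprox(1+2\eta)J_1K_2Q=(1+2\eta)K_2J_1Q\lessapprox(1+2\eta)^2KQ.$$

Next we change the parameter. Put $\Delta=\|\varphi-\varphi_0\|$. By (A.1), the log-likelihood ratio of $P$ to $Q$ on $[1,k]$ has, under $P$, the form
$$O(k\Delta^2)+\sum_{i\le dk}\lambda_i(\zeta_i^2-1),$$
where the $\zeta_i$ are independent standard normal and $|\lambda_i|\le C\Delta$. Since $k\Delta^2\le m^{-3}$, Bernstein's inequality shows that it exceeds $\log(1+2\eta)$ with probability at most $e^{-cm}$. Thus $P\lessapprox(1+2\eta)Q$ on $[1,k]$. The scheme $J$ retains no other dates, so
$$\lambda JP\lessapprox KQ,\qquad\lambda=(1+2\eta)^{-3}.$$

Restrict both measures to $(-m,k]$. The positive part of $KQ-\lambda JP$ has mass $1-\lambda$ plus a negligible amount. Let $\tilde J$ apply $J$ with probability $\lambda$, and otherwise replace everything by a draw from this positive part, normalised. Then $\tilde JP\approx KQ$. The expected number of replacements in $[1,k]$ is at most $6h+(1-\lambda)k\le Ck/m$. ∎

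**Lemma 4 (Many blocks).** Let $n=k\lceil u^{-2}\rceil$. There are schemes on $[1,n]$, one for $Q$ and one for $P$, whose outputs are at negligible total variation distance. Their expected replaced fractions are at most $Cu/m^3$ and $C/m$ respectively.

*Proof.* Divide $[1,n]$ into blocks of length $k$. For each block, let $w$ denote the $m$ output values that precede it. For the first block these are auxiliary values at the dates $(-m,0]$.

Under $Q$, apply independent copies of $K$ to the blocks. Compare $Q$ with the process in which each block is drawn from its $Q$-conditional law given only the preceding $m$ values. By the chain rule and (A.2), their Kullback–Leibler divergence is at most $Cne^{-cm}$. The scheme $K$ leaves the last $m$ values of a block unchanged. Up to a negligible error, the output is therefore a Markov chain of blocks with kernel $KQ(\cdot\mid w)$, in which every $w$ has the stationary law $Q_m$ of $m$ consecutive values.

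Under $P$, draw the first $w$ from $Q_m$. For each block in turn, draw its scheme from $\tilde J$ conditioned on the replacement values on $(-m,0]$ being $w$. The last $m$ values of each block are replacement values, so this procedure never consults $x$ and defines a scheme. The retained dates of different blocks are at least $m$ apart. By mixing, the output is, up to a negligible error, the Markov chain with kernel $\tilde JP(\cdot\mid w)$.

The total variation distance between the two kernels, averaged over $w\sim Q_m$, is at most twice that between $\tilde JP$ and $KQ$. Summing over the blocks shows that the two chains are at negligible distance. In particular, under $P$ the law of each $w$ is at negligible distance from its law under $\tilde J$. The bounds on the replaced fractions now follow from Lemma 3. ∎

**Completion of the proof.** It remains to make the equality exact. Put $n_i=2^in$ and $g_i=(i+1)m$ for $i\ge0$. We construct level-$i$ schemes on an interval of length $n_i$, one for each model, which have equal output laws and which replace the last $g_i$ values by zero.

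At level $0$, start from the schemes of Lemma 4. At level $i\ge1$, start from two independent copies of the level-$(i-1)$ schemes, placed side by side. Let $\mu$ and $\mu'$ be the two output laws and let $\tau_i$ be their total variation distance. Then $\tau_0$ is negligible. For $i\ge1$, each half has the same law in the two models, so mixing gives $\tau_i\le Ce^{-cg_{i-1}}$.

Now use the identity
$$\mu+(\mu'-\mu)^+=\mu'+(\mu-\mu')^+.$$
In each model, with probability $\tau_i/(1+\tau_i)$, replace the whole interval by a draw from the corresponding normalised positive part. This makes the two laws equal. Then set the last $g_i$ values to zero, which completes level $i$.

Place these schemes on nested random partitions of $\mathbb Z$ into intervals of lengths $n_i$, given by a Haar-distributed point of the odometer $\varprojlim\mathbb Z/n_i\mathbb Z$. The operations added at level $i$ touch a given date with probability at most $\tau_i+g_i/n_i$, and these probabilities sum to $O(u^2)$. By the Borel–Cantelli lemma, the schemes stabilise at every date.

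The limits $K_0$ and $K_1$ are factors of the product of an odometer and an i.i.d. sequence, so they are stationary and ergodic. For small $u$, their rates are at most $Cu/m^3+Cu^2\le u$ and $C/m+Cu^2\le u^{\epsilon/2}$.

With probability tending to one as $i\to\infty$, a given finite window lies in one level-$i$ interval and is untouched at later levels. All finite-dimensional distributions of $K_0Q$ and $K_1P$ therefore agree. ∎

### Proof of Corollary 1

Apply Theorem 1 at a non-isolated point $\varphi_0$, with $u$ so small that $\max(u,u^c)\le\alpha$, and with $\varphi\ne\varphi_0$. An estimator cannot converge to two different values under the same law. ∎

### Proof of Theorem 2

Write $v_0=v_{\varphi_0}$ and $\rho_*=\rho_*(\varphi_0)$. For a deterministic scheme, the *pattern* of the window $[t,t+L)$ is the set $D\subset[0,L)$ of those $j$ for which $t+j$ is clean. The pattern is *mixed* if it is neither empty nor full. A *switch* is a date $t$ such that exactly one of $t$ and $t+1$ is replaced.

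**Lemma 5 (Concentration).** Fix $\varphi$ and a deterministic scheme. With probability at least $1-Ce^{-c\log^2n}$, every count $N$ in Definition 2 satisfies
$$|N-EN|\le C(\log n)^4\big(1+\sqrt{EN}\big).$$

*Proof.* Split the indices of a count into $g=\ell+\lceil\log^2n\rceil$ residue classes. By mixing, the indicators in one class may be taken independent, at a cost of $Cne^{-c\log^2n}$ in probability.

By Bernstein's inequality, a class sum with mean $\mu_i$ deviates from it by at most $(2\mu_i\log^2n)^{1/2}+\log^2n$, except with probability $2e^{-\log^2n}$. Sum over the classes using the Cauchy–Schwarz inequality. Then take a union bound over the $e^{O(\log n\log\log n)}$ counts. ∎

**Lemma 6 (Localisation).** Fix $0<b<\rho_*^2$. Call a pattern $D\subset[0,L)$ *visible* if $(1-b)v_0(a_D)>v_0(a)$ for some filter $a$ supported on $[0,L)$. If $L$ is large enough, then every interval that contains both $L$ consecutive clean dates and $L$ consecutive replaced dates contains a window of length $L$ with a visible pattern.

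*Proof.* Suppose not. Shorten the interval so that the two runs lie at its ends, and continue each run to infinity. The clean dates then form a cut $D$. Every window of length $L$ in $\mathbb Z$ either lies in the interval or is not mixed, so none has a visible pattern.

Let $a$ be any filter. Apply the inequality $(1-b)v_0(a_D)\le v_0(a)$ to the restriction of $a$ to each window, sum over all windows, and divide by $L$. This gives $(1-b)v^L(a_D)\le v^L(a)$, where $v^L$ is the quadratic form built from the tapered autocovariances $(1-|j|/L)^+\Gamma_{\varphi_0}(j)$.

By geometric decay and (A.1), $|v^L(a)-v_0(a)|\le Cv_0(a)/L$ for every filter. Then (2.1) yields
$$1-\rho(D)^2\ge(1-b)\frac{1-C/L}{1+C/L}.$$
For large $L$ this contradicts $\rho(D)^2\ge\rho_*^2>b$. ∎

**Lemma 7 (The radius).** Under Assumptions 1–3, if $\psi_n\to\varphi_0$, then $R_n(\psi_n)\le n^{-\rho_*^2/2+o(1)}$.

*Proof.* Write $\psi=\psi_n$, let $\varphi=\varphi_n$ be compatible with $(n,\psi)$, and put $\Delta=\|\varphi-\psi\|$. By conditioning, we may take the scheme that witnesses compatibility to be deterministic.

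Since $\beta_n$ is only polynomially small, for large $n$ some outcome is both $\psi$-typical and in the event of Lemma 5. Combining the two inequalities gives, uniformly in $a$, $z$ and $I$,
$$\Big|\sum_{t\in I}\Pr(|a[y]_t|>z)-|I|\pi_\psi(a,z)\Big|\le n^{o(1)}\Big(1+\sqrt{|I|\pi_\psi(a,z)}\Big).\tag{A.4}$$
If the window at $t$ has pattern $D$, then $a[y]_t$ is $a_D[x]_t$ plus a constant. A shift can only increase the two-sided tail of a centred normal variable (Anderson, 1955), so
$$\Pr(|a[y]_t|>z)\ge\pi_\varphi(a_D,z).\tag{A.5}$$
We draw two consequences.

*(i) Inflated patterns are rare.* Fix $L$, $D$, $b\in(0,1)$ and a nonzero integer filter $a$ on $[0,L)$. If $(1-b)v_\varphi(a_D)\ge v_\psi(a)$ for all large $n$, then at most $n^{1-b+o(1)}$ windows have pattern $D$.

To see this, take $z=\lceil(2v_\psi(a)\log n)^{1/2}\rceil$ and $I=[1,n]$. Then $\pi_\psi(a,z)=n^{-1+o(1)}$ and $\pi_\varphi(a_D,z)\ge n^{-(1-b)+o(1)}$, and the claim follows from (A.4) and (A.5). When a real filter satisfies a strict inequality of this kind, it can be replaced by an integer filter by approximation and scaling.

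*(ii) A nearly clean interval locates the parameter.* If an interval $I\subset[1,n]$ of length $k$ contains $M$ replaced dates, then
$$\Delta\le C(M+1)/k+n^{o(1)}k^{-1/2}.\tag{A.6}$$

To see this, apply (A.4) with $z=1$ to the finitely many filters that give single coordinates, and sums and differences of two coordinates, on $[0,j_0]$. At most $C(M+1)$ of the relevant windows are not clean. The probabilities $\pi_\varphi(a,1)$ determine the variances $v_\varphi(a)$ in a Lipschitz manner. Polarisation and Assumption 1 then give (A.6).

*Step 1: the parameter is near $\varphi_0$.* By Assumption 2, for large $L_0$ the graph on $[0,L_0)$ that joins $s$ and $t$ when $\Gamma_{\varphi_0}(s-t)\ne0$ is connected. Fix such an $L_0\ge2$. For every mixed pattern $D\subset[0,L_0)$, the variables in $D$ are then correlated with the other variables in the window. Hence there is an integer filter $a^D$ on $[0,L_0)$ with $v_0((a^D)_D)>v_0(a^D)$.

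There are finitely many such patterns. So there are $b_0>0$ and a neighbourhood $\mathcal U$ of $\varphi_0$ such that
$$(1-b_0)\,v_\varphi((a^D)_D)\ge v_\psi(a^D)\qquad\text{for all mixed }D\text{ and all }\varphi,\psi\in\mathcal U.\tag{A.7}$$
We show that $\varphi\in\mathcal U$ for large $n$.

Under Assumption 3(a), inequality (A.6) with $I=[1,n]$ gives $\Delta\le C\sqrt{\bar\alpha}+o(1)$. We define $\alpha_0$ to be small enough that this forces $\varphi\in\mathcal U$.

Under Assumption 3(b), let $\varphi_n\to\varphi_\infty$ along a subsequence. We show that $\varphi_\infty=\varphi_0$. Both models have the same entropy rate $\mathsf h=\frac12\log\det(2\pi e\Sigma)$. Let $\mathsf H_0$ and $\mathsf H_\infty$ denote differential entropy under the two models. Consider a pattern $D\subset[0,L)$ with $s$ switches, and let $E=[0,L)\setminus D$. The chain rule and (A.2) give
$$\mathsf H_\infty(x_D)\ge|D|\mathsf h,\qquad\mathsf H_0(x_{[0,L)})\le L\mathsf h+C.$$
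We claim also that
$$\mathsf H_0(x_E)\ge|E|\mathsf h+cs-C,\tag{A.8}$$
with constants that do not depend on $L$.

The lags with $\Pi_j\ne0$ under $\varphi_0$ have greatest common divisor one, since otherwise Assumption 2 would fail. Choose a finite set $\mathcal J$ of such lags with the same property. Every sufficiently long window is connected by the lags in $\mathcal J$. Hence at least $cs-C$ pairs $(t-j,t)$ with $j\in\mathcal J$ have one end in $D$ and the other in $E$.

Along each residue class modulo $j$, passages from $D$ to $E$ alternate with passages from $E$ to $D$. So at least $cs-C$ dates $t\in E$ have $t-j\in D$ for some $j\in\mathcal J$. For such a date, the covariance of $x_t$ given its whole past except $x_{t-j}$ is at least $\Sigma+c\,\Pi_j\Pi_j^\top$, by (A.1). Its term in the chain rule for $\mathsf H_0(x_E)$ is therefore at least $\mathsf h+c$. Every other term is at least $\mathsf h$. This proves (A.8).

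It follows that $\mathsf H_\infty(x_D)>\mathsf H_0(x_D\mid x_E)$ whenever $s$ exceeds a constant $s_0$ that does not depend on $L$. Comparing determinants, some linear form in $x_D$ has larger variance under $\varphi_\infty$ than its conditional variance given $x_E$ under $\varphi_0$. That is, $v_{\varphi_\infty}(a_D)>v_0(a)$ for some $a$ on $[0,L)$.

By (i), only $o(n)$ windows of length $L$ have more than $s_0$ switches. The total number of switches is thus at most $s_0n/(L-1)+o(n)$. Since $L$ is arbitrary, it is $o(n)$.

At least a fraction $1-\alpha'$ of the dates are clean. Hence, for each fixed $L$, a positive fraction of the windows of length $L$ are entirely clean. By (i) again, $v_{\varphi_\infty}(a)\le v_0(a)$ for every filter, so $f_{\varphi_\infty}\le f_{\varphi_0}$ as matrices at every frequency. By the Kolmogorov–Szegő formula, the integrals of their log-determinants are equal. The two densities therefore coincide, and $\varphi_\infty=\varphi_0$.

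*Step 2: a first polynomial bound.* By (A.7) and (i), there are at most $n^{1-b_0+o(1)}$ mixed windows of length $L_0$, and hence at most that many switches. Some run of clean dates therefore has length at least $n^{b_0-o(1)}$. By (A.6), $\Delta\le n^{-b_0/2+o(1)}$. In particular, $\varphi\to\varphi_0$ and $\Delta\log n\to0$.

*Step 3: a long interval without long patches.* Fix $0<\epsilon<b<\rho_*^2$, and take $L$ from Lemma 6. Since $\varphi,\psi\to\varphi_0$, (i) shows that at most $n^{1-b+o(1)}$ windows have a visible pattern.

Divide $[1,n]$ into intervals of length $k=\lfloor n^{b-\epsilon}\rfloor$. A vanishing fraction of them contain a visible window. A fraction bounded away from zero contain $L$ consecutive clean dates, because there are $o(n)$ switches and $\alpha'<1$. By Lemma 6, one of these intervals, say $I$, contains no $L$ consecutive replaced dates.

*Step 4: this interval is nearly clean.* Let $M$ be the number of replaced dates in $I$. The interval contains at least $M/(2L)$ switches. So some mixed pattern $D\subset[0,L_0)$ occurs at $cM$ or more starting points in $I$.

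Take $a=a^D$ and $z=\lceil(2\epsilon v_\psi(a)\log n)^{1/2}\rceil$, and write $\pi_0=\pi_\psi(a,z)=n^{-\epsilon+o(1)}$. By (A.7), (A.1) and the Gaussian tail formula,
$$\pi_\varphi(a_D,z)\ge n^{\epsilon b_0+o(1)}\pi_0,\qquad\pi_\varphi(a,z)=\pi_0\{1+O(\Delta\log n)\}.$$
At most $L_0(M+1)$ windows starting in $I$ are not clean. Hence (A.4) and (A.5) give
$$\{k-L_0(M+1)\}\,\pi_\varphi(a,z)+cMn^{\epsilon b_0+o(1)}\pi_0\le k\pi_0+n^{o(1)}\big(1+\sqrt{k\pi_0}\big).$$
The factor $n^{\epsilon b_0}$ dominates both $L_0$ and $\log n$. Dividing by $k\pi_0$ and rearranging,
$$M/k\le o(1)\,\Delta+n^{\epsilon+o(1)}k^{-1/2}.$$
Substitution in (A.6) yields $\Delta\le n^{\epsilon+o(1)}k^{-1/2}\le n^{-b/2+2\epsilon}$ for large $n$. Let $b\uparrow\rho_*^2$ and $\epsilon\downarrow0$. ∎

**Coverage.** Let $\varphi$ be the true parameter, and condition on a realisation of a scheme in $\mathcal K_T(\bar\alpha)$. Fix $n$. The segments cover at least $(1-\omega)T$ dates. The fraction of segments whose replaced proportion exceeds $\alpha'$ is therefore at most $\alpha'/(1-\omega)\le1-2\omega$.

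If $(n,\psi)$ is certified, then at least a fraction $\omega$ of all segments are both $\psi$-typical and contaminated in a proportion of at most $\alpha'$. If $\|\varphi-\psi\|>R_n(\psi)$, each segment has this property with probability at most $\beta_n$. By Markov's inequality, $(n,\psi)$ is then certified with probability at most $\beta_n/\omega$. Summing over $\psi\in\mathcal N_n$ and $n=2,4,8,\dots$ bounds the probability of non-coverage by $\beta$.

**Diameter.** Put $u=\alpha+1/T$ and fix $\epsilon\in(0,1)$. Let $n$ be the largest power of two not exceeding $u^{-1+\epsilon}$. For small $u$ we have $n+\ell\le\omega T$. Choose $\psi\in\mathcal N_n$ within $1/n$ of $\varphi_0$.

By (A.1), $|\pi_\psi(a,z)-\pi_{\varphi_0}(a,z)|\le C/n$ uniformly in $a$ and $z$. Lemma 5 then shows that a clean segment from $P_{\varphi_0}$ is $\psi$-typical with probability tending to one. The fraction of segments that contain an outlier is at most $C\alpha n\le Cu^\epsilon$.

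By Markov's inequality, $(n,\psi)$ is certified with probability tending to one, uniformly over $\mathcal K_T(\alpha)$. On that event, Lemma 7 gives
$$\operatorname{diam}\widehat C_T\le2R_n(\psi)\le u^{(1-\epsilon)\rho_*^2/2+o(1)}.$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 3

The upper bound is Theorem 2. For the lower bound, put $u=\alpha+1/T$, and fix $\gamma>\rho_*^2/2$ and $\epsilon>0$. Choose $\varphi\in\mathcal V$ at distance $u^{(1+\epsilon)\gamma}$ from $\varphi_0$, in any coordinate direction. Apply Theorem 1 with $u^{1+\epsilon}$ in place of $u$.

If $K_0$ replaces more than $\alpha T$ of the first $T$ values, it replaces at least $\max(1,\alpha T)\ge uT/2$ of them. By Markov's inequality, this has probability at most $2u^\epsilon$. Similarly, $K_1$ replaces more than $\bar\alpha T$ values with probability $o(1)$.

Modify each scheme to replace nothing on its exceptional event. This gives $K_0'\in\mathcal K_T(\alpha)$ and $K_1'\in\mathcal K_T(\bar\alpha)$ whose output laws are at total variation distance $o(1)$.

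Under $K_0'P_{\varphi_0}$, an honest set therefore contains both $\varphi_0$ and $\varphi$ with probability at least $1-2\beta-o(1)$, which exceeds $\beta$ for small $u$. Hence $\mathcal D_T(\varphi_0,\alpha)\ge u^{(1+\epsilon)\gamma}$. The same argument applies to an interval for the chosen coordinate. ∎

### Proof of Proposition 1

1. By (2.1) and (A.1), $\rho(A)$ is bounded away from one. If $\Gamma(j)\ne0$ for some $j\ge1$, every cut separates some pair $(t,t+j)$. Thus $\rho_*$ is at least the first canonical correlation of $x_0$ and $x_j$.

2. The preceding bound with $j=1$ is attained by a half-line, by the Markov property. Its square is $\max_a\{1-a^\top\Sigma a/a^\top\Gamma(0)a\}$.

3. The AR(1) case follows from part 2. Let $\Gamma$ denote the covariance operator on $\ell^2$. By (2.1),
$$(1-\rho(A)^2)^{-1/2}=\|\Gamma^{1/2}1_A\Gamma^{-1/2}\|.$$
Taking adjoints shows that this norm is unchanged when $\Gamma$ is replaced by $\Gamma^{-1}$. The inverse of an MA(1) covariance operator is that of an AR(1) with coefficient $-\theta$.

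4. Take $\Gamma(0)=1$, $\Gamma(\pm1)=\Gamma(\pm4)=\tau$ and all other autocovariances zero, with $\tau>0$ small. Then $\rho(A)=\tau\kappa(A)+O(\tau^2)$, where $\kappa(A)$ is the norm of the graph formed by the pairs at lag $1$ or $4$ that cross the cut. For $A=\{t\le0\}$, the largest component is the path $(-3,1,0,4)$, so $\kappa(A)=(1+\sqrt5)/2$. For $A=\{t\le0\}\cup\{1,2,5,6,9,10\}$, the components are the paths $(-1,3,2)$, $(0,4,5)$, $(6,7)$, $(8,9,13)$ and $(11,10,14)$, so $\kappa(A)=\sqrt2$. ∎

### Proof of Proposition 2

We use the coupling of Edwards and Sokal (1988). Put $w_t=\phi(y_t+y_{t+1})^2/2\ge0$. The AR(1) density is proportional to
$$\exp\Big\{\frac{\phi+\phi^2}2(y_1^2+y_T^2)\Big\}\prod_{t=1}^T\exp\Big\{-\frac{(1+\phi)^2}2y_t^2\Big\}\prod_{t=1}^{T-1}e^{w_t}.$$

Given $y$, open the bonds $(t,t+1)$ independently with probabilities $1-e^{-w_t}$. In the joint density of $y$ and the bonds, the factor $e^{w_t}$ becomes $1$ for a closed bond and $e^{w_t}-1$ for an open one.

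Declare a date replaced if it is $1$ or $T$ or belongs to an open bond. Given the bonds and the replaced values, the remaining values are independent $N(0,(1+\phi)^{-2})$. This is the required scheme.

A bond is open with probability at most $Ew_t=\phi/(1-\phi)$, so the ergodic theorem gives the stated limit for the replaced fraction. If $\bar\alpha$ exceeds that limit, then on clean AR(1) data an honest set contains both parameter values with probability at least $1-2\beta-o(1)$. ∎
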